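# On the Exact Extent to Which Randomized Interventional Indirect Effects Fail to Measure Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized interventional indirect effects are identified in settings where natural indirect effects are not. Miles (2023) showed by example that, for a binary outcome, such an effect can approach 1/4 although nobody has an indirect effect. I determine exactly how large it can be. With a $J$-level exposure-induced confounder and a mediator with $K\ge3$ levels, the supremum is $1-1/\min(J,K-1)$. I also find the supremum when any given proportion of the population has an indirect effect, and show that no measure in a broad linear class does better under the null. For a categorical mediator and without cross-world assumptions, I then characterize all identified measures that satisfy Miles's criteria and construct a nontrivial one.

## 1 Introduction

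Mediation analysis asks whether an exposure changes an outcome by changing an intermediate variable. The natural indirect effect (NIE) of Robins and Greenland (1992) and Pearl (2001) averages such changes over individuals. Its identification rests on a cross-world independence assumption, which generally fails when the exposure affects a confounder of the mediator and the outcome. The randomized interventional indirect effect ($\mathrm{NIE}^{\mathrm R}$) of VanderWeele et al. (2014) remains identified in that case, and is often reported instead.

Miles (2023) proposed that an indirect effect measure should vanish when no individual has an indirect effect, and should not contradict a direction shared by all individual effects. His Theorems 1 and 3 show that the $\mathrm{NIE}^{\mathrm R}$ violates these criteria. In his examples the outcome is binary and the violation approaches 1/4. This leaves open whether a large enough $\mathrm{NIE}^{\mathrm R}$ still demonstrates mediation. He also asked whether any nontrivial measure meets the criteria in the settings where the NIE is not identified.

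Several lines of work bear on these questions. Yu et al. (2024) express the difference between natural and randomized effects through covariances. Díaz (2024) and Vo et al. (2026) construct identified effects that obey path-specific null criteria, which concern different hypotheses. Bounds on mean natural effects are given by Robins and Richardson (2010), Miles et al. (2017), and Levis and Bonvini (2026). Yan et al. (2026) bound the fraction of individuals harmed through a mediator, under sequential ignorability and without an exposure-induced confounder. Kwon and Roth (2024) study the opposite sharp null, that of full mediation. To my knowledge, none of these works finds the largest possible violation of Miles's criteria, or the set of observed distributions compatible with his null hypotheses.

In this article, I replace the counterexamples by exact bounds. The main result, Theorem 1, gives the supremum of the $\mathrm{NIE}^{\mathrm R}$ in terms of the numbers of confounder and mediator levels and the proportion of individuals with an indirect effect. The constant 1/4 turns out to be optimal for a binary mediator and for Miles's "sharper" null. Under the sharp null with richer variables, the violation can approach the entire range of the outcome. For categorical mediators, I also answer his existence question affirmatively.

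Section 2 fixes notation and models, and Section 3 puts the criteria in quantitative form. Section 4 treats exposure-induced confounding. Section 5 drops the cross-world assumptions and characterizes the valid measures. Section 6 extends the negative result to related measures, Section 7 revisits Miles's HIV example, and Section 8 discusses limitations.

## 2 Preliminaries

### 2.1 Notation and estimands

Let $P$ be the law of the observed data $(C,A,L,M,Y)$. These are baseline covariates, an exposure in $\{0,1\}$, a possibly exposure-induced confounder, a mediator, and an outcome in $[0,1]$. Any bounded outcome can be rescaled to this interval. All spaces are standard Borel, and counterfactual functions and events are assumed measurable. The variables $L$ and $M$ have at most $J\ge2$ and $K\ge2$ levels, where $\infty$ means no restriction.

Write $L_a$ and $M_a=M(a,L_a)$ for the counterfactual confounder and mediator, and $Y(a,m)=Y(a,L_a,m)$ for the counterfactual outcome. The individual indirect effects are
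$$D_a=Y(a,M_1)-Y(a,M_0),\qquad a\in\{0,1\},$$
and $\mathrm{NIE}=E(D_1)$. The randomized version replaces each $M_a$ by an independent draw from its law given $C$. Thus
$$\mathrm{NIE}^{\mathrm R}=E\int Y(1,m)\,\delta_C(dm),\qquad \delta_C=\operatorname{law}(M_1\mid C)-\operatorname{law}(M_0\mid C).\tag{1}$$

### 2.2 Causal models and identification

In the nonparametric structural equation model with independent errors (NPSEM-IE), each of $C,A,L,M,Y$ is a function of its predecessors and its own error, and the five errors are independent.

The finest fully randomized causally interpretable structured tree graph (FFRCISTG) of Robins (1986) is a larger model. It requires only that $C$, $A(c)$, $L(c,a)$, $M(c,a,l)$ and $Y(c,a,l,m)$ be mutually independent for each fixed $(c,a,l,m)$. A model without an exposure-induced confounder is obtained by taking $L$ constant.

Let $Q_{c,a,l,m}$ be the law of $Y$ given $(C,A,L,M)=(c,a,l,m)$. I use the standard single-world identities
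$$(L_a,M_a)\mid C\sim P(L,M\in\cdot\mid C,A=a),\qquad Y(a,m)\mid C,L_a,M_a\sim Q_{C,a,L_a,m}.\tag{2}$$
For discrete variables they follow from the FFRCISTG independencies. For continuous variables I take them to be part of the model.

Consistency and the following condition are assumed throughout, including in every example.

**Assumption 1 (Positivity).** Almost surely, $0<\Pr(A=1\mid C)<1$, and the laws of $M$ given $(C,A,L)$ and given $C$ are mutually absolutely continuous. If $M$ has finitely many levels, each has positive probability given $(C,A,L)$.

An *identified measure* is a real function of $P$. The $\mathrm{NIE}^{\mathrm R}$ is one. Another is the mediation formula
$$\Psi^{\mathrm{med}}(P)=E\{E(Y\mid A=1,C)\}-E\big[E\{E(Y\mid M,A=1,C)\mid A=0,C\}\big].$$

## 3 Quantifying the indirect effect measure criteria

Consider four sets of individuals:
$$S^{=}=\{D_0=D_1=0\},\qquad S^{\le}=\{D_0\le0,\ D_1\le0\},\qquad S^{\ge}=\{D_0\ge0,\ D_1\ge0\},$$
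$$S^{\sharp}=\{M_0=M_1\}\cup\{Y(0,\cdot)\text{ and }Y(1,\cdot)\text{ are both constant}\}.$$
For $h\in\{=,\le,\ge,\sharp\}$, let $r^h=1-\Pr(S^h)$. For example, $r^=$ is the proportion with an indirect effect, and $r^{\le}$ is the proportion with a positive one. We have $\max(r^{\le},r^{\ge})\le r^=\le r^\sharp$.

**Definition 1 (Miles, 2023).** The *sharp mediational null* is $r^==0$, and the *sharper mediational null* is $r^\sharp=0$. A measure satisfies the *sharp* or *sharper null criterion* if it vanishes under the corresponding null. It satisfies the *monotonicity criterion* if it is nonpositive when $r^{\le}=0$ and nonnegative when $r^{\ge}=0$.

Here monotonicity is read as requiring the same direction at both exposure levels. The monotonicity criterion implies the sharp null criterion, which implies the sharper one. The next definition records the size of a violation.

**Definition 2 (Profile).** The *$h$-profile* of a measure in a causal model is the function that assigns to $r\in[0,1]$ the supremum of the measure over all distributions in the model with $r^h\le r$.

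The NIE has profiles at most $r$, since $E(D_1)\le\Pr(D_1>0)$. A profile that is positive at zero signals a violated criterion. For the $\mathrm{NIE}^{\mathrm R}$, infima follow from suprema on replacing $Y$ by $1-Y$.

## 4 Exact bounds in the presence of an exposure-induced confounder

Define $b_1(r)=(1+3r)/4$ and $b_\infty(r)=1$. For integers $n\ge2$, define
$$b_n(r)=\begin{cases}1-\dfrac1n+\dfrac{2r}{n+\sqrt n},&0\le r\le n^{-1/2},\\[2ex] 1-\dfrac{(1-r)^2}{n-1},&n^{-1/2}\le r\le1.\end{cases}$$
The line is tangent to the parabola at $n^{-1/2}$. Hence every $b_n$ is concave and nondecreasing, with $b_n(r)\ge r$.

**Theorem 1.** *Let $n=\min(J,K-1)$. Under the NPSEM-IE, for every $r\in[0,1]$,*
$$\sup_{r^{=}\le r}\mathrm{NIE}^{\mathrm R}=\sup_{r^{\le}\le r}\mathrm{NIE}^{\mathrm R}=b_n(r),\qquad \sup_{r^{\sharp}\le r}\mathrm{NIE}^{\mathrm R}=b_1(r).$$
*The suprema are approached with a randomized exposure, a binary outcome, and one binary covariate. No covariate is needed when $r=0$.*

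Proofs are collected in the supporting materials. Theorem 1 of Miles (2023) amounts to the statement that these profiles are positive at zero. Their exact values there are as follows.

**Corollary 1.** *Under the sharp mediational null,*
$$|\mathrm{NIE}^{\mathrm R}|\le\begin{cases}1/4,&K=2,\\ 1-1/\min(J,K-1),&K\ge3,\end{cases}$$
*and every value strictly inside this range occurs. The same constant is the supremal size of a wrong-signed $\mathrm{NIE}^{\mathrm R}$ under monotonicity. Under the sharper null, the constant is $1/4$ for all $J$ and $K$.*

The worst case has a simple form. There are $n$ equally common types of individual. Exposure moves the mediator of type $u$ from level $u$ to level $0$. Under exposure, type $u$ has outcome one at these two levels and zero at all others. Nobody has an indirect effect. However, a random draw gives an individual the unexposed mediator level of another type with probability $1-1/n$.

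VanderWeele and Tchetgen Tchetgen (2017) suggested that a spurious $\mathrm{NIE}^{\mathrm R}$ requires two groups to be disjoint: those whose mediator responds to exposure, and those whose outcome responds to the mediator. In the example just described, both groups are essentially the whole population. By the last part of Corollary 1, disjointness actually limits the violation to 1/4.

The same functions govern the discrepancy between the two average effects when no null is imposed.

**Theorem 2.** *Under the NPSEM-IE with $J<\infty$,*
$$1-2b_J\!\left(\frac{1-\mathrm{NIE}}2\right)\le\mathrm{NIE}^{\mathrm R}\le2b_J\!\left(\frac{1+\mathrm{NIE}}2\right)-1.$$
*If $K\ge2J$, every point of both boundary curves is a limit of attainable pairs $(\mathrm{NIE},\mathrm{NIE}^{\mathrm R})$.*

In particular, the pair can approach $(-1,\,1-2/J)$. The two effects can therefore lie near opposite ends of their common range.

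Miles (2023, Section S3.1) asked whether the criteria are restored when the exposure acts on the mediator only through $L$. Levis and Bonvini (2026, Section 2.4) exhibit a sign reversal for a randomized path-specific effect in such a model. The restriction does not improve the worst case at all.

**Corollary 2.** *When $J=\infty$, the suprema in Theorem 1 are unchanged if $A$ has no direct effect on $M$ or on $Y$. This remains so if every level of $L$ must occur under both exposures.*

## 5 Exact bounds and valid measures without cross-world independencies

The next result sharpens Theorem 3 of Miles (2023).

**Theorem 3.** *Under the FFRCISTG, with or without an exposure-induced confounder, the $h$-profile of the $\mathrm{NIE}^{\mathrm R}$ is $b_{K-1}$ for $h\in\{=,\le\}$ and $b_1$ for $h=\sharp$. The supremum under $r^{\le}=0$ remains $b_{K-1}(0)$ if $Y(0,\cdot)$ and $Y(1,\cdot)$ are required to be one-to-one for every individual.*

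The last statement settles another question in his Section S3.2. The monotonicity criterion fails even if the mediator affects everybody's outcome.

So far I have considered what the value of the $\mathrm{NIE}^{\mathrm R}$ implies about $r^h$. I now ask what the whole of $P$ implies. Let $M$ take values in a finite set $\mathcal M$, with $C$ and $L$ arbitrary.

Let $\mathbf Q=(Q_m)_{m\in\mathcal M}$ be laws on $[0,1]$, with distribution functions $F_m$ and with densities $q_m$ relative to a common measure. For $j\in\mathcal M$ and $I\subseteq\mathcal M$, set $\rho^h(\mathbf Q,j,I)=0$ if $I$ is empty and $\rho^h(\mathbf Q,j,I)=1$ if $j\in I$. Otherwise set
$$\rho^{=}=\int\min\Big(q_j,\sum_{i\in I}q_i\Big),\qquad \rho^{\sharp}=\int\min_{m\in\mathcal M}q_m,\qquad \rho^{\le}=\inf_{y\in\mathbb R}\Big[F_j(y)+\sum_{i\in I}\{1-F_i(y)\}\Big],$$
and let $\rho^{\ge}$ be $\rho^{\le}$ computed for $1-Y$. For instance, $\rho^=$ is the largest possible probability that the outcome at level $j$ equals the outcome at some level in $I$. When $I$ is a singleton, $\rho^=$ is the usual maximal coupling bound and $\rho^{\le}$ is a bound of the type due to Makarov (1982).

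Write $\mathbf Q_{c,a,l}=(Q_{c,a,l,m})_m$, and let $\bar h$ be $h$ with $\le$ and $\ge$ interchanged. For $\Gamma\subseteq\mathcal M^2$, define
$$f_0^h(\Gamma\mid c)=E\big[\rho^{\bar h}(\mathbf Q_{c,0,L},M,\{i:(M,i)\in\Gamma\})\mid A=0,C=c\big],$$
$$f_1^h(\Gamma\mid c)=E\big[\rho^{h}(\mathbf Q_{c,1,L},M,\{i:(i,M)\in\Gamma\})\mid A=1,C=c\big],$$
and
$$\theta^h(P)=1-E\Big[\min_{\Gamma\subseteq\mathcal M^2}\big\{f_0^h(\Gamma\mid C)+f_1^h(\mathcal M^2\setminus\Gamma\mid C)\big\}\Big].\tag{3}$$

**Theorem 4.** *Let $\mathcal M$ be finite and $h\in\{=,\le,\ge,\sharp\}$. The minimum of $r^h$ over FFRCISTG distributions with observed law $P$ exists and equals $\theta^h(P)$.*

Thus $P$ is compatible with the sharp null exactly when $\theta^=(P)=0$, and likewise for the other three hypotheses. This determines all valid measures.

**Corollary 3.** *Let $\mathcal M$ be finite. Under the FFRCISTG, an identified measure $\Psi$ satisfies*

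1. *the sharp null criterion if and only if $\Psi=0$ wherever $\theta^==0$;*
2. *the sharper null criterion if and only if $\Psi=0$ wherever $\theta^\sharp=0$;*
3. *the monotonicity criterion if and only if $\Psi\le0$ wherever $\theta^{\le}=0$ and $\Psi\ge0$ wherever $\theta^{\ge}=0$.*

*The measure $\Theta=\theta^{\le}-\theta^{\ge}$ obeys $-r^{\ge}\le\Theta\le r^{\le}$, and so satisfies all three criteria. If monotonicity holds and any identified measure satisfying the monotonicity criterion is nonzero at $P$, then $\Theta(P)\ne0$.*

The measure $\Theta$ is valid even when there is an exposure-induced confounder and no cross-world independence holds. It is therefore also valid under the NPSEM-IE.

To see that it is nontrivial, take a binary mediator and no covariates. Label the levels so that $\tau=\Pr(M=1\mid A=1)-\Pr(M=1\mid A=0)\ge0$. Then (3) reduces to
$$\theta^h=\Big[\tau-\min_{a}f_a^h(\{(0,1)\})\Big]^+.\tag{4}$$
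So mediation is demonstrated exactly when the shift in the mediator exceeds what the overlap of the outcome distributions can absorb in one of the two arms. If $Y=M$, for example, then $\Theta=\tau$.

Theorem 4 can also detect mediation that bounds on mean effects miss. Omit $C$ and $L$, let $\mathcal M=\{0,1/2,1\}$, and let $Y$ be Bernoulli with mean $M$ in both arms. Give $M$ the probabilities $(\epsilon,1-2\epsilon,\epsilon)$ when $A=0$ and $(1/2-\epsilon,2\epsilon,1/2-\epsilon)$ when $A=1$. An NPSEM-IE for this law has $E(D_0)=E(D_1)=0$, so any valid bounds on these means contain zero. Yet the choice $\Gamma=\{(m_0,m_1):m_0\ne1/2\}$ gives $f_0^=(\Gamma)=2\epsilon$ and $f_1^=(\mathcal M^2\setminus\Gamma)=1/2+\epsilon$. At least a proportion $1/2-3\epsilon$ of individuals must have an indirect effect.

Some restriction on the mediator is necessary for a positive result.

**Proposition 1.** *If the law of $M$ given $(C,A,L)$ has no atoms, then $P$ is the observed law of an FFRCISTG distribution satisfying the sharp null. Every identified measure satisfying the sharp null criterion in this model therefore vanishes at $P$.*

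The proof alters each response function at a single point. It uses the freedom in continuous counterfactuals noted by Gill and Robins (2001), and does not apply if response functions are assumed continuous.

## 6 Related indirect effect measures

One might hope to reduce the violation by drawing the mediator from a better distribution. Call an identified measure $\Psi$ a *linear extension of the mediation formula* if it has two properties:

- For each fixed law of $(C,A,L,M)$, it is affine in the conditional law of $Y$.
- It equals $\Psi^{\mathrm{med}}$ whenever both $L\perp\!\!\!\perp A\mid C$ and $Y\perp\!\!\!\perp L\mid C,A,M$.

The first property holds for any linear combination of outcome means under randomized interventions determined by the law of $(C,A,L,M)$. The second asks for the right answer only when $L$ behaves as an extra cause of $M$ and nothing more. No continuity in the law of $(C,A,L,M)$ is required. It suffices that $\Psi$ be defined for discrete laws in which all combinations of $(A,L,M)$ occur.

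**Theorem 5.** *Let $n=\min(J,K-1)$. Under the NPSEM-IE, every linear extension of the mediation formula has supremum at least $b_n(0)$ under the sharp null, and at least $1/4$ under the sharper null. These are the exact minimax absolute violations over the class, and the $\mathrm{NIE}^{\mathrm R}$ achieves both.*

The class contains the version of the $\mathrm{NIE}^{\mathrm R}$ that conditions the draw on $L$ (Miles, 2023, Section S2). It contains the point-exposure effect of Zheng and van der Laan (2017), whose failure Miles conjectured in the same section. Up to the labeling of the exposure levels, it also contains the sum of the two effects along paths through $M$ in Díaz (2024). This does not conflict with the path-specific criteria established for the separate summands.

## 7 Implications for the Harvard PEPFAR example

Miles (2023) considered whether adherence mediates the effect of antiretroviral regimen on virologic failure in the Harvard PEPFAR program in Nigeria. The outcome is binary and adherence has three levels. The exposure-induced confounder combines a toxicity indicator with three levels of earlier adherence. Thus $J=6$, $K=3$ and $n=2$.

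By Corollary 1, any $\mathrm{NIE}^{\mathrm R}$ strictly between $-50$ and $50$ percentage points can arise in this design with no patient having an indirect effect. By Theorem 1, a hypothetical value of 60 points would guarantee an indirect effect for only about 17% of patients, since $b_2(r)=1/2+(2-\sqrt2)r$ in the relevant range. Holding $L$ fixed, the threshold would be 25 points for a binary mediator and about 83 points for a mediator with seven or more levels.

These statements concern the value of the effect alone. The full distribution can be more informative, and evaluating (3) here requires a minimum over only $2^9$ sets at each covariate value. I have not reanalyzed the data.

## 8 Discussion

The failure found by Miles (2023) can be far larger than his examples suggest. It grows with the number of levels of the confounder and the mediator, up to the full range of the outcome. No linear extension of the mediation formula has a smaller worst case. For categorical mediators, however, his criteria can be met by a nonlinear identified measure, and Corollary 3 describes every way of meeting them in the single-world model.

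These results have limits. The measure $\Theta$ is a difference of guaranteed proportions, and is not a component of the total effect. Its optimality is relative to the FFRCISTG, so it can be conservative under the NPSEM-IE. Sharpness in Theorem 2 is proved only for $K\ge2J$. Finally, (3) is a nonsmooth functional, and I have not developed methods of inference for it.

# Supporting materials

## S1 Auxiliary results

**Lemma 1.** *Let $n\ge2$, and let $w,d\in\mathbb R^n$ satisfy $0\le w\le d$, $\sum d_v=1$ and $\sum w_v=1-r$. Then $1-\sum w_vd_v\le b_n(r)$.*

*Proof.* With $t=\min_vw_v$, the Cauchy–Schwarz inequality gives
$$\sum w_vd_v=\sum w_v^2+\sum w_v(d_v-w_v)\ge t^2+\frac{(1-r-t)^2}{n-1}+rt.$$
Minimizing the right side over $t\ge0$ yields
$$1-\sum w_vd_v\le\phi(r):=1-\frac{(1-r)^2}{n-1}+\frac{[\{2-(n+1)r\}^+]^2}{4n(n-1)}.$$
For $r\ge2/(n+1)$, $\phi$ is the parabola in the definition of $b_n$. That parabola lies below its tangent, so $\phi\le b_n$ there.

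On $[0,2/(n+1)]$, $\phi$ is a quadratic with leading coefficient $(n-1)/(4n)$, hence convex. On this interval $b_n$ is linear, because $2/(n+1)\le n^{-1/2}$. Since $\phi(0)=1-1/n=b_n(0)$, the inequality $\phi\le b_n$ holds at both endpoints and hence throughout. ∎

For the second lemma, fix $\mathbf Q$, $j$ and $h$, and write $\rho(I)=\rho^h(\mathbf Q,j,I)$. A *coupling* is a random vector $(Y_m)$ with $Y_m\sim Q_m$. Let $B_j$ be the sure event. For $i\ne j$, let $B_i$ be
$$\{Y_j=Y_i\},\quad\{Y_j\le Y_i\},\quad\{Y_j\ge Y_i\},\quad\text{or}\quad\{\text{all }Y_m\text{ are equal}\},$$
according as $h$ is $=$, $\le$, $\ge$ or $\sharp$.

**Lemma 2.**

*(a) Every coupling satisfies $\Pr(\bigcup_{i\in I}B_i)\le\rho(I)$ for all $I$.*

*(b) For any distinct $i_1,\dots,i_k$, one coupling gives equality for all the sets $I_s=\{i_1,\dots,i_s\}$ simultaneously.*

*(c) The function $\rho$ is nondecreasing and submodular: $\rho(I\cup I')+\rho(I\cap I')\le\rho(I)+\rho(I')$.*

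*Proof.* The case $\ge$ follows from the case $\le$ by reflection.

(a) We may assume that $I$ is nonempty and $j\notin I$. For $=$, the law of $Y_j$ restricted to the union is dominated by both $Q_j$ and $\sum_{i\in I}Q_i$. For $\sharp$, it is dominated by every $Q_m$. For $\le$, the union is contained in $\{Y_j\le y\}\cup\bigcup_{i\in I}\{Y_i>y\}$ for every $y$.

(b) Equality is automatic for sets containing $j$, so we may truncate the sequence just before any occurrence of $j$. Coordinates not specified below are drawn independently. Put $z_s=\rho(I_s)-\rho(I_{s-1})\ge0$, with $I_0=\emptyset$.

For $\sharp$, with probability $\int\min_mq_m$ give all coordinates a common value with density proportional to $\min_mq_m$. Otherwise draw each coordinate from its normalized residual density.

For $=$, let
$$g_s=\min\Big(q_j,\sum_{t\le s}q_{i_t}\Big)-\min\Big(q_j,\sum_{t<s}q_{i_t}\Big).$$
Then $0\le g_s\le q_{i_s}$, $\sum_sg_s\le q_j$ and $\int g_s=z_s$. Draw $Y_j\sim Q_j$. Given $Y_j=y$, set $Z=s$ with probability $g_s(y)/q_j(y)$, and $Z=0$ with the remaining probability. Put $Y_{i_s}=Y_j$ if $Z=s$, and otherwise draw $Y_{i_s}$ with density proportional to $q_{i_s}-g_s$. The marginals are correct, and $B_{i_s}$ contains the event $\{Z=s\}$, which has probability $z_s$. Equality follows from (a).

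For $\le$, let $H(I,y)=F_j(y)+\sum_{i\in I}\{1-F_i(y)\}$. For $y\le y'$,
$$H(I,y)+H(I',y')\ge H(I\cap I',y)+H(I\cup I',y').$$
Taking infima, and using the symmetric inequality when $y>y'$, shows that $\rho$ is submodular on subsets of $I_k$. Hence, for $I\subseteq I_k$,
$$\sum_{s:\,i_s\in I}z_s\le\sum_{s:\,i_s\in I}\{\rho(I\cap I_s)-\rho(I\cap I_{s-1})\}=\rho(I).\tag{5}$$
Draw $Z$ with $\Pr(Z=s)=z_s$ and the remaining mass at $0$. Let $V$ be an independent uniform variable. Put $Y_{i_s}=F_{i_s}^{-1}(1-z_sV)$ if $Z=s$, and $Y_{i_s}=F_{i_s}^{-1}\{(1-z_s)V\}$ otherwise. Then $Y_{i_s}\sim Q_{i_s}$.

Let $W=Y_{i_Z}$ if $Z\ne0$, and $W=2$ otherwise. For $y<2$,
$$\Pr(W\le y)=\sum_s\{z_s-1+F_{i_s}(y)\}^+\le F_j(y),$$
by (5) applied to the indices of the positive terms. So $W$ is stochastically at least as large as $Q_j$. Apply $F_j^{-1}$ to the randomized probability integral transform of $W$. This gives $Y_j\sim Q_j$ with $Y_j\le W$. Again $\{Z=s\}\subseteq B_{i_s}$, and (a) gives equality.

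(c) Monotonicity is clear from the formulas. By (b), some coupling gives equality for both $I\cap I'$ and $I\cup I'$. Under that coupling, $I\mapsto\Pr(\bigcup_{i\in I}B_i)$ is submodular. Applying (a) to $I$ and $I'$ finishes the proof. ∎

I also use two theorems of Edmonds (1970). Let $f$ be a nondecreasing submodular function on the subsets of a finite set $\Omega$, with $f(\emptyset)=0$. Write $x(\Gamma)=\sum_{e\in\Gamma}x_e$, and let
$$\mathcal P(f)=\{x\in[0,\infty)^\Omega:x(\Gamma)\le f(\Gamma)\text{ for all }\Gamma\subseteq\Omega\}.$$

**(E1)** $\mathcal P(f)$ is the convex hull of the greedy vectors. The greedy vector of a possibly empty sequence of distinct elements $e_1,\dots,e_k$ has $x_{e_s}=f(\{e_1,\dots,e_s\})-f(\{e_1,\dots,e_{s-1}\})$, and is zero elsewhere.

**(E2)** For two such functions,
$$\max\{x(\Omega):x\in\mathcal P(f_0)\cap\mathcal P(f_1)\}=\min_{\Gamma\subseteq\Omega}\{f_0(\Gamma)+f_1(\Omega\setminus\Gamma)\}.$$

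## S2 The extremal distributions

Fix a finite $n\ge1$, a set $N\subseteq\{1,\dots,n\}$ and $\epsilon\in(0,1]$. Let $A$ be a fair coin. Let $U$, the error of $L$, take values in $\{0,\dots,n\}$ with probabilities $d_u$. For a permutation $\sigma$ of the support of $U$, put $L_0=U$ and $L_1=\sigma(U)$.

The error of $M$ acts as follows. With probability $\epsilon$, it sets all $M(a,l)$ equal to one uniform draw from $\{0,\dots,n\}$. Otherwise $M(0,l)=l$ and $M(1,l)=0$. Finally, put
$$Y(0,l,m)=0,\qquad Y(1,l,m)=\mathbf 1\{m=0,\ \text{or }m=\sigma^{-1}(l)\notin N\}.$$

This is an NPSEM-IE satisfying Assumption 1. We have $E\{Y(1,0)\}=1$, and $E\{Y(1,m)\}=d_m\mathbf 1\{m\notin N\}$ for $m\ge1$. The signed measure $\delta$ is $1-\epsilon$ times the difference between the point mass at $0$ and the law of $U$. Therefore
$$\mathrm{NIE}^{\mathrm R}=(1-\epsilon)\Big(1-d_0-\sum_{u\ge1,\ u\notin N}d_u^2\Big),\qquad r^==(1-\epsilon)\Pr(U\in N).\tag{6}$$
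Four cases are needed.

| Case | $n$ | Law of $U$ | $N$ | $\mathrm{NIE}^{\mathrm R}/(1-\epsilon)$ | Property |
|---|---|---|---|---|---|
| (i) | $\ge2$ | uniform on $\{1,\dots,n\}$ | $\emptyset$ | $1-1/n$ | $r^==0$ |
| (ii) | $\ge2$ | $d_n=r$, and $d_u=\frac{1-r}{n-1}$ for $1\le u<n$ | $\{n\}$ | $1-\frac{(1-r)^2}{n-1}$ | $r^=\le r$ |
| (iii) | $1$ | uniform on $\{0,1\}$ | $\emptyset$ | $1/4$ | $r^\sharp=0$ |
| (iv) | $1$ | $d_1=1$ | $\{1\}$ | $1$ | $r^\sharp\le1$ |

In case (iii), $M_0=M_1$ when $U=0$, and both response functions are constant when $U=1$. This case is a version of Miles's example. In all cases $M$ has $n+1$ levels and $L$ has at most $\max(n,2)$.

## S3 Proofs

### Proof of Theorem 1

*Lower bounds.* For finite $n\ge2$, case (ii) gives the parabolic part of $b_n$. Let a binary covariate choose between case (i) and case (ii) with $r=n^{-1/2}$. Both the $\mathrm{NIE}^{\mathrm R}$ and $r^h$ average over strata, so this gives the linear part. Choosing between cases (iii) and (iv) in the same way gives $b_1(r)$ with $r^\sharp\le r$. Now let $\epsilon\to0$ and use $r^{\le}\le r^=\le r^\sharp$. For $n=\infty$, use case (i) with arbitrarily many levels.

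*Reduction to one stratum.* Each $b_n$ is concave and nondecreasing. By Jensen's inequality it suffices to prove the upper bounds given $C$, which I now suppress. Let $\tau$ be the total variation distance between the laws of $M_0$ and $M_1$. The integral in (1) is at most $\tau\le1$, which also settles the upper bound for $n=\infty$.

*The sharper profile.* The integral in (1) vanishes on $S^\sharp\cap\{M_0\ne M_1\}$, an event of probability at least $\tau-r^\sharp$. Thus
$$\mathrm{NIE}^{\mathrm R}\le\tau(1-\tau+r^\sharp)\le(1+r^\sharp)^2/4\le b_1(r^\sharp).$$

For the other two profiles, put $r=\Pr(D_1>0)\le r^{\le}$. It suffices to prove the bound $b_J(r)$ when $J$ is finite and the bound $b_{K-1}(r)$ when $K$ is finite.

*The bound in $J$.* Let $d_l=\Pr(L_1=l)$ and $\mu_l(m)=E\{Y(1,l,m)\}$. For $d_l>0$, let
$$\delta_l=\operatorname{law}(M_1\mid L_1=l)-\operatorname{law}(M_0\mid L_1=l).$$
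The error of $Y$ is independent of $(L_1,M_0,M_1)$, so $\nu_l:=E(D_1\mid L_1=l)=\int\mu_l\,d\delta_l$. Bounding each off-diagonal integral by one gives
$$\mathrm{NIE}^{\mathrm R}=\sum_{l,l'}d_ld_{l'}\int\mu_l\,d\delta_{l'}\le1-\sum_ld_l^2(1-\nu_l).\tag{7}$$
Let $w_l=\Pr(L_1=l,D_1\le0)$. Then $0\le w_l\le d_l$ and $\sum w_l=1-r$. Also $w_l\le d_l(1-\nu_l)$, because $D_1\le1$. Lemma 1 now gives $\mathrm{NIE}^{\mathrm R}\le b_J(r)$.

*The bound in $K$.* This part uses no independence assumption. Let $p_a$ be the mass function of $M_a$, and now write
$$\delta_m=p_1(m)-p_0(m),\qquad d_m=|\delta_m|,\qquad o_m=\min\{p_0(m),p_1(m)\}.$$
Then $\sum d_m=2\tau$, each $d_m\le\tau$, and $\sum o_m=1-\tau=:R$.

Let $X$ be the event $\{\delta_{M_0}<0\le\delta_{M_1},\ D_1\le0\}$. Since $\Pr(\delta_{M_0}<0)-\Pr(\delta_{M_1}<0)=\tau$, we have $\Pr(X)\ge\tau-r$. For every individual,
$$\tau-\sum_m\delta_mY(1,m)=\sum_{\delta_m\ge0}d_m\{1-Y(1,m)\}+\sum_{\delta_m<0}d_mY(1,m).$$
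All terms on the right are nonnegative. On $X$, the terms for $M_0$ and $M_1$ total at least $(1-D_1)\min(d_{M_0},d_{M_1})$, and $1-D_1\ge1$. Hence
$$\mathrm{NIE}^{\mathrm R}\le\tau-E\{\mathbf 1_X\min(d_{M_0},d_{M_1})\}.\tag{8}$$
If $K=2$, both $d_m$ equal $\tau$, and (8) is at most $\tau(1-\tau+r)\le b_1(r)$. If $\tau\le r$, it is at most $r\le b_{K-1}(r)$.

So assume $K\ge3$ and $\tau>r$, adding empty levels if necessary so that there are exactly $K$. Order the levels by $d_m$, breaking ties arbitrarily. Assign each individual in $X$ to the lower of the two distinct levels $M_0$ and $M_1$. Let $w_m$ be the probability assigned to $m$.

An individual assigned to $m$ has $M_0=m$ if $\delta_m<0$, and $M_1=m$ otherwise. Hence $w_m\le d_m+o_m$. The top level receives nothing, so discard it. On the remaining $K-1$ coordinates,
$$1-\mathrm{NIE}^{\mathrm R}\ge R+\sum w_md_m,\qquad\sum(w_m-d_m)^+\le R,\tag{9}$$
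and we have $\sum w_m\ge\tau-r$ and $\sum d_m\ge\tau$.

Decrease $w$ until its sum is $\tau-r$. Then decrease coordinates of $d$ that exceed those of $w$, without going below $w$, until the sum of $d$ is $\tau$. This is possible because $\sum\min(w_m,d_m)\le\tau$. Both inequalities in (9) survive. Two further changes bring the vectors into the form required by Lemma 1.

First, let $\alpha=(w-d)^+$ and $R_1=\sum\alpha_m\le R$. Since $\sum(d_m-w_m)^+=R_1+r$, there is a vector $\beta$ with $0\le\beta\le(d-w)^+$ and $\sum\beta_m=R_1$. Put $d'=d+\alpha$ and $w'=w+\beta$, so that $w'\le d'$. The supports of $\alpha$ and $\beta$ are disjoint, so $\alpha_m+\beta_m\le R_1$ for every $m$, and
$$\sum w'_md'_m-\sum w_md_m=\sum(\alpha_m+\beta_m)d'_m\le R_1(\tau+R_1)\le R_1.$$

Second, let $R_2=R-R_1=1-\sum d'_m$, and let $v$ minimize $d'_v$. There are at least two coordinates, so $2d'_v\le1-R_2$. Add $R_2$ to both $w'_v$ and $d'_v$, and call the resulting vectors $w''$ and $d''$. This raises the inner product by $R_2(w'_v+d'_v+R_2)\le R_2$.

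Now $0\le w''\le d''$, $\sum d''_m=1$ and $\sum w''_m=1-r$. The two changes together raised the inner product by at most $R$. By (9) and Lemma 1,
$$\mathrm{NIE}^{\mathrm R}\le1-\sum w''_md''_m\le b_{K-1}(r).\qquad∎$$

### Proof of Corollary 1

Take $r=0$ in Theorem 1, and replace $Y$ by $1-Y$ for the opposite sign. Intermediate values are obtained by varying $\epsilon$ in cases (i) and (iii). ∎

### Proof of Theorem 2

Work within a stratum of $C$. In (7), put $w_l=d_l(1-\nu_l)/2$. Then $0\le w_l\le d_l$ and $\sum w_l=1-(1+\mathrm{NIE})/2$, and (7) reads $\mathrm{NIE}^{\mathrm R}\le1-2\sum w_ld_l$. Lemma 1 and Jensen's inequality give the upper bound. Reflection of $Y$ gives the lower bound.

For sharpness, take $U$ and $N$ from case (i) or (ii) with $n=J$, and let $L_0=U$ and $L_1=\sigma(U)$. Let the mediator take values in $\{0,1\}\times\{1,\dots,J\}$, with $M_a=(a,U)$. Put $Y(0,\cdot)=0$, and
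$$Y\{1,(a,u)\}=\begin{cases}1-a,&u=U\notin N,\\ a,&\text{otherwise.}\end{cases}$$
These are legitimate structural equations because $U$ is a function of $(A,L)$. They give
$$\mathrm{NIE}=2\Pr(U\in N)-1,\qquad\mathrm{NIE}^{\mathrm R}=1-2\sum_{u\notin N}d_u^2.$$
The $\epsilon$-perturbation of Section S2 restores positivity and multiplies both effects by $1-\epsilon$. Mixing over a binary covariate as before, and letting $\epsilon\to0$, gives the whole upper curve. Reflection gives the lower curve. ∎

### Proof of Corollary 2

The upper bounds are inherited from Theorem 1. In the examples, replace $L$ by $L'=(A,L)$. The equations for $M$ and $Y$ then involve $A$ only through $L'$, and no $M_a$ or $Y(a,m)$ changes.

To make every level occur in both arms, let the error of $L'$ set $L'_0=L'_1$ to a uniform draw with probability $\eta$. These individuals have $M_0=M_1$, so no $r^h$ increases. The $\mathrm{NIE}^{\mathrm R}$ is polynomial in $\eta$, and we let $\eta\to0$. ∎

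### Proof of Theorem 3

The bound in $K$ and the bound for the sharper profile used no independence assumption, so both still hold.

For the lower bounds, remove $L$ from the examples of Section S2 and treat $U$ as unobserved. Within each stratum, $Y(0,m)$ is constant, $Y(1,m)$ depends only on $U$, and $M_1$ depends only on the error of $M$. Hence $Y(a,m)$ is independent of $M_a$ for each $(a,m)$. With $A$ randomized, this is an FFRCISTG without $L$, and (6) is unchanged.

For the last claim, use case (i) or (iii), and replace $Y(a,m)$ by $(1-\eta)Y(a,m)+\eta m/n$ with $0<\eta<1/2$. Every response function is now one-to-one. Since $M_1\le M_0$, we have $D_a=\eta(M_1-M_0)/n\le0$. Let $\eta$ and $\epsilon$ tend to zero. ∎

### Proof of Theorem 4

Fix $C=c$, and suppress $c$ and the superscript on $f_a^h$. Let $B_i^a$ be the events of Lemma 2 for the vector $(Y(a,m))_m$ and the index $j=M_a$. Use the relation $h$ when $a=1$ and $\bar h$ when $a=0$. For each of the four values of $h$,
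$$S^h=B^0_{M_1}\cap B^1_{M_0}.$$

*Lower bound.* Given $(L_a,M_a)$, the vector $(Y(a,m))_m$ is a coupling of $\mathbf Q_{c,a,L_a}$, by (2). Lemma 2(a) therefore gives, for each $\Gamma$,
$$\Pr\{S^h,\ (M_0,M_1)\in\Gamma\}\le\Pr\Big(\bigcup_{i:(M_0,i)\in\Gamma}B_i^0\Big)\le f_0(\Gamma).$$
The same argument in the other arm gives $\Pr\{S^h,\ (M_0,M_1)\notin\Gamma\}\le f_1(\mathcal M^2\setminus\Gamma)$. Adding, minimizing over $\Gamma$, and averaging over $C$ shows that $r^h\ge\theta^h$.

*Attainment.* Taking a section of $\Gamma$ commutes with unions and intersections. By Lemma 2(c), $f_0$ and $f_1$ are therefore nondecreasing and submodular, and they vanish at $\emptyset$. By (E2), there is $x\in\mathcal P(f_0)\cap\mathcal P(f_1)$ whose total mass is the minimum in (3).

For each $a$, I construct a random vector $(L^a,M^a,(Y_m^a)_m,T^a)$, with a label $T^a\in\mathcal M^2\cup\{*\}$, that has three properties:

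1. $(L^a,M^a)\sim P(L,M\in\cdot\mid c,a)$, and $Y_m^a\mid L^a,M^a\sim Q_{c,a,L^a,m}$ for every $m$.
2. If $T^a=(m_0,m_1)$, then $M^a=m_a$ and $B^a_{m_{1-a}}$ occurs.
3. $\Pr(T^a=e)=x_e$ for every $e\in\mathcal M^2$.

The first two properties are preserved under mixtures, and the law of $T^a$ mixes linearly. By (E1), it suffices to treat the case in which $x$ is the greedy vector for $f_a$ of a sequence $e_1,\dots,e_k$.

Draw $(L^a,M^a)$ as in property 1. Keep those pairs in the sequence whose coordinate $m_a$ equals $M^a$. Their other coordinates form a sequence of distinct levels. Draw $(Y^a_m)_m$ from the coupling that Lemma 2(b) provides for this sequence. Let $T^a$ be the first retained pair whose event $B^a_{m_{1-a}}$ occurs, and let $T^a=*$ if there is none. By Lemma 2(b),
$$\Pr(T^a\in\{e_1,\dots,e_s\})=f_a(\{e_1,\dots,e_s\})\qquad\text{for every }s.$$
Taking differences gives property 3.

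The labels $T^0$ and $T^1$ have the same law. Draw one label $T$ from it, and then draw the two vectors independently from their conditional laws given $T^a=T$. Set $L(a)=L^a$. For $l=L^a$, set $M(a,l)=M^a$ and $Y(a,l,m)=Y^a_m$. For $l\ne L^a$, generate $M(a,l)$ and $Y(a,l,m)$ from the observed conditional laws, using two further independent uniform variables.

Whatever the value of $L(a)$, the conditional law of $M(a,l)$ is $P(M\in\cdot\mid c,a,l)$. Given both of these variables, the law of $Y(a,l,m)$ is $Q_{c,a,l,m}$. So the three are mutually independent, and (2) holds. Generate $C$ and $A$ from their observed laws with errors independent of all the randomness above. The result is an FFRCISTG with observed law $P$. By property 2, $S^h$ contains $\{T\ne*\}$, which has conditional probability $x(\mathcal M^2)$. Hence $r^h\le\theta^h$.

It remains to check measurability in $(c,l)$. The vector $x$ and the mixing weights solve a finite system of polynomial equalities and inequalities in the numbers $f_a(\Gamma\mid c)$. They can therefore be chosen as semialgebraic, hence Borel, functions of those numbers. The couplings of Lemma 2 are explicit in densities and quantile functions, which have jointly measurable versions. The final draws use regular conditional distributions. ∎

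### Proof of Corollary 3

By Theorem 4, $P$ arises from a distribution with $r^h=0$ exactly when $\theta^h(P)=0$. The three equivalences then restate Definition 1. The bounds on $\Theta$ follow from $0\le\theta^h\le r^h$.

Under monotonicity, one of $\theta^{\le}$ and $\theta^{\ge}$ is zero. If $\Theta(P)=0$, both are zero, and the third equivalence forces $\Psi(P)=0$. ∎

### Derivation of (4)

Let $p_a$ be the mass function of $M_a$, and let $\kappa=\min_af_a(\{(0,1)\})$. Every $x\in\mathcal P(f_0)\cap\mathcal P(f_1)$ satisfies
$$x_{10}+x_{11}\le p_0(1),\qquad x_{00}\le p_1(0),\qquad x_{01}\le\kappa,\qquad x(\mathcal M^2)\le1.$$
Hence $x(\mathcal M^2)\le1-\tau+\min(\tau,\kappa)$. Equality holds for the feasible vector with $x_{00}=p_1(0)$, $x_{11}=p_0(1)$, $x_{01}=\min(\tau,\kappa)$ and $x_{10}=0$. Now apply (E2). ∎

### Proof of Proposition 1

Start from an NPSEM-IE built from the conditional laws of $P$, choosing an atomless version of the mediator law for every $(c,a,l)$. For each $c$, $a$ and $l$, redefine $Y(a,l,m)$ to be $Y(a,l,M_a)$ at the single point $m=M_{1-a}$.

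For fixed $(c,a,l,m)$, the change occurs with probability zero. The FFRCISTG independencies and (2) are therefore preserved. The observed outcome is unchanged, and now $D_0=D_1=0$. ∎

### Proof of Theorem 5

Use case (i) if $2\le n<\infty$. Use case (iii) if $n=1$, and also for the sharper null. Let $\sigma$ range over the cyclic shifts of the support of $U$, and let $P_\sigma$ be the resulting observed laws. Each arises from an NPSEM-IE satisfying the relevant null.

Since $U$ is uniform, all the $P_\sigma$ share one law of $(A,L,M)$. Under that law every combination occurs, and $L$ is independent of $A$.

Let $\bar P$ be the average of the $P_\sigma$. For fixed $l$ and a uniformly chosen shift, $\sigma^{-1}(l)$ has the law of $U$. Under $\bar P$, the mean of the binary outcome given $(A,L,M)=(1,l,m)$ is therefore $1$ for $m=0$ and $d_m$ for $m\ge1$. It is zero when $A=0$. Thus $Y\perp\!\!\!\perp L\mid A,M$ under $\bar P$, and the two defining properties give
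$$\operatorname{average}_\sigma\Psi(P_\sigma)=\Psi(\bar P)=\Psi^{\mathrm{med}}(\bar P)=(1-\epsilon)\Big(1-d_0-\sum_{u\ge1}d_u^2\Big).$$
The right side is $(1-\epsilon)(1-1/n)$ in case (i) and $(1-\epsilon)/4$ in case (iii). Some $\Psi(P_\sigma)$ is at least this large. Let $\epsilon\to0$, and if $n=\infty$ also let the number of levels grow.

Finally, the $\mathrm{NIE}^{\mathrm R}$ is itself a linear extension of the mediation formula. Corollary 1 shows that its absolute value never exceeds these constants under the respective nulls. ∎
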